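\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{On the covariance matrix of Eldan's stochastic localization in a fixed direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan's tail and moment estimates for the covariance process $(A_t)$ of stochastic localization are averages over all directions. We ask whether they hold in each fixed direction. For log-concave measures with Poincar\'e constant at most $K$ we prove the matrix inequality $\E A_t^p\le e^{C\sqrt p}(Kp/e)^p\,\Id$ for all $t\ge0$ and $p\ge1$, and we show that the constant $1/e$ is optimal. Together with the KLS theorem, this gives the $p$-moment conjecture of Klartag and Lehec with the trace removed. The underlying tail estimate needs only a Poincar\'e inequality and a mildly regular density. Under these two assumptions we also bound the mean variance decay of the localized Langevin semigroup by the Laplace transform of a Poisson law.
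\end{abstract}

{\small\noindent\textbf{AMS Subject Classification:} Primary 52A23; Secondary 60E15, 60H30}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^n$. We always assume that $\mu$ has a density $p_0$ which is continuous and positive on an open set and vanishes outside it. Every log-concave density has such a version. The Poincar\'e constant $C_P(\mu)$ is the least $K$ such that $\Var_\mu f\le K\int|\nabla f|^2d\mu$ for all $f\in C_c^\infty(\R^n)$. When it is finite, $\mu$ has moments of all orders. A centered measure with identity covariance is called isotropic. The KLS theorem, proved recently in \cite{BK26,BKL26,SZ26}, states that $C_P(\mu)\le C$ for all isotropic log-concave $\mu$.

Eldan's stochastic localization \cite{E13}, in the form of Lee and Vempala \cite{LV24}, is the process $(\mu_t)$ whose densities solve
\[
dp_t(x)=p_t(x)\langle x-a_t,dB_t\rangle ,
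\]
with $a_t$ the barycenter of $\mu_t$ and $(B_t)$ a Brownian motion. For fixed $t>0$, $\mu_t$ can be realized as the conditional law of $X\sim\mu$ given
\begin{align}
\theta=tX+\sqrt t\,Z,\label{theta}
\end{align}
where $Z$ is an independent standard Gaussian vector \cite{EM22,KP21}. Only this description is used below. Write $A_t$ for the covariance matrix of $\mu_t$, $\lambda_{i;t}$ for its eigenvalues and $u_{i;t}$ for corresponding orthonormal eigenvectors. For log-concave $\mu$ one has $A_t\le t^{-1}\Id$, see \cite{BGL14}.

For isotropic log-concave $\mu$, Guan \cite{G25} studied the two inequalities
\begin{align}
\sum_{i=1}^n\mathbb P(\lambda_{i;t}>2)\le 2e^{-c/t}n,\qquad \E\Tr(A_t^p)\le (Cp)^pn,\label{trace}
\end{align}
the second of which was proposed by Klartag and Lehec. He proved the first with $8/3$ and $t^{-1/2}$ in place of $2$ and $t^{-1}$, and the second with $(Cp)^{2p}$. He also explained in \cite[Remark 2.3]{G25} how a KLS bound yields the first inequality, which implies the second. So we regard (\ref{trace}) as known.

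By (\ref{trace}), few eigenvalues are large. Our question is \emph{where their eigenvectors point}. Can they line up with a direction $u$ chosen before the localization starts? Once $n\ge e^{c/t}$, nothing in (\ref{trace}) prevents $u$ from being the top eigenvector almost surely. The relevant quantity is
\[
\E\langle I_{H}(A_t)u,u\rangle=\sum_{i=1}^n\E\,\langle u,u_{i;t}\rangle^2I_{\lambda_{i;t}\in H},\qquad H\subset\R .
\]
The following result bounds it, and log-concavity is not needed.

\begin{proposition}\label{main}
Assume that $C_P(\mu)\le K<\infty$. For $r\ge1$ and $0<t\le 1/K$,
\begin{align}
\E\, I_{(rK,\infty)}(A_t)\le 100\,(Kt)^{-3/2}\exp\Big(-\frac{(1-r^{-1/2})^2}{Kt}\Big)\Id .\label{large}
\end{align}
For $0<\delta\le1$ and $t>0$,
\begin{align}
\E\, I_{(\delta K,\infty)}(|A_t-A_0|)\le 18\exp\Big(-\frac{\delta^2}{800Kt}\Big)\Id .\label{small}
\end{align}
\end{proposition}

For log-concave $\mu$ we deduce in Corollary \ref{mom} that
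\begin{align}
\E A_t^p\le e^{C\sqrt p}\,(Kp/e)^p\,\Id,\qquad t\ge0,\ p\ge1,\label{moment}
\end{align}
and that, in the isotropic case, both inequalities of (\ref{trace}) hold direction by direction. The Appendix gives, for each integer $p$, a log-concave measure and a time with $\|\E A_t^p\|_{op}\ge cp^{-5}(Kp/e)^p$. Hence
\begin{align}
\lim_{p\to\infty}\ \frac1p\,\sup_{\mu,\,t}\frac{\|\E A_t^p\|_{op}^{1/p}}{C_P(\mu)}=\frac1e,\label{limit}
\end{align}
where $p$ runs over the integers and $\mu$ over the log-concave measures in all dimensions. It also follows that the limiting value $1$ of $(1-r^{-1/2})^2$ in (\ref{large}) cannot be increased. We do not claim that this exponent is optimal for finite $r$. Also, (\ref{limit}) is normalized by the Poincar\'e constant, and it does not identify the best constant for isotropic measures.

The rate $1/(Kt)$ is the mean of a Poisson variable, which appears when all functions are considered instead of the linear ones. Let $(P^t_s)_{s\ge0}$ be the Langevin semigroup of $\mu_t$, that is, the semigroup of the closure of the form $\int|\nabla f|^2d\mu_t$ on $C_c^\infty(\R^n)$.

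\begin{proposition}\label{poisson}
Assume that $C_P(\mu)\le K<\infty$. For $f\in L^2(\mu)$ and $s,t>0$,
\begin{align}
\E\,\Var_{\mu_t}(P_s^tf)\le\exp\Big(-\frac{1-e^{-2st}}{Kt}\Big)\Var_\mu f.\label{poi}
\end{align}
\end{proposition}

The factor on the right is $\E e^{-2stY}$ for a Poisson variable $Y$ of mean $1/(Kt)$. Thus the spectral gap $1/K$ is replaced by the random gap $tY$, which has the same mean. For the exponential law this factor is attained up to the additive term $\mathbb P(Y=0)$, for all $s$ and $t$, see Remark \ref{sharp}.

Estimates of $\|A_t\|_{op}$ control every direction, but only for short times. They go back to \cite{E13,LV24}; see \cite{KL24} for an account. With the third moment bound of Bizeul \cite{B26} and Letwin \cite{L26}, which builds on Chen and Klartag \cite{CK26}, they hold for $t\le c/\log n$. For later times, the estimates of \cite{G24,G25,KL25} apply It\^o's formula to $\Tr f(A_t)$, and they use both the trace and log-concavity. Under a Poincar\'e inequality alone, Klartag and Ordentlich \cite{KO24} proved the lower bound $\E\Var_{\mu_t}f\ge\Var_\mu f/(1+Kt)$.

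Our argument takes place at one fixed time. We expand in Hermite polynomials of the noise $Z$ and put a weight on the degree. Such expansions, with a triangular system like the one in fact (b) below, are used by Schramm and Wein \cite{SW22} for low-degree estimation. Li and Zadik \cite{LZ26} relate them to the cumulants in the proofs of the KLS theorem. The use of weights is modelled on Agmon \cite{A82}, Combes and Thomas \cite{CT73} and, for semigroups, Davies \cite{D87}. The main new step is Lemma \ref{key}. The example in the Appendix was suggested by the suspension construction of Bizeul, Klartag and Lehec \cite{BKL26}.

We write $C,c$ for positive universal constants, not necessarily the same at each occurrence, and $I_H$ for the indicator of $H$. Inequalities between symmetric matrices are in the sense of quadratic forms. Functions of such matrices, including $|\cdot|$, are defined by the spectral theorem.

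\section{Proofs}

Replacing $X$ by $(X-\E X)/\sqrt K$ and $t$ by $Kt$ divides $A_t$ by $K$. In Proposition \ref{poisson} it also replaces $s$ by $s/K$. So in the proofs of this section $\mu$ is centered and $K=1$. In particular $A_0\le\Id$. Let $H^1(\mu)$ be the closure of $C_c^\infty(\R^n)$ in the Sobolev norm of $\mu$. Our assumption on the density makes the gradient closable, and the Poincar\'e inequality holds on $H^1(\mu)$.

Fix $t>0$. We work in $L^2(\mu\otimes\gamma)$, where $\gamma$ is the standard Gaussian measure. The variables are $(x,z)$, and $\theta=tx+\sqrt tz$. The norm and scalar product are $\|\cdot\|$ and $(\cdot,\cdot)$, also for vector valued functions. By (\ref{theta}), $a_t=a(\theta)$ and $A_t=A(\theta)$ for continuous functions $a$ and $A$.

Write $F=\sum_{k\ge0}F_k$, where $F_k$ is the component of Hermite degree $k$ in $z$, and put $\bar F(z)=\int F(x,z)d\mu(x)$. If the Hermite coefficients of $F$ belong to $H^1(\mu)$, then
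\begin{align}
\|\nabla_zF_k\|^2=k\|F_k\|^2,\qquad \|F_k-\bar F_k\|\le\|\nabla_xF_k\|.\label{basic}
\end{align}
For such $F$ and square integrable $V$, we write $DF=V$ if
\begin{align}
\nabla_xF_k=V_k+\sqrt t\,\nabla_zF_{k+1},\qquad k\ge0.\label{D}
\end{align}
So $D=\nabla_x-\sqrt t\nabla_z$ is the gradient in $x$ at fixed $\theta$. It acts componentwise on vector valued functions. Let $\mathcal P_M$ be the space of polynomials in $\theta$ of degree less than $M$, with $\mathcal P_0=\{0\}$. We use two elementary facts.

\smallskip
(a) If $h$ and $g$ are measurable and of polynomial growth, then
\[
D\big(\langle x,h(\theta)\rangle+g(\theta)\big)=h(\theta).
\]
Indeed, for a polynomial $Q(z)$, a translation in $z$ shows that $\int g(\theta)Q\,d\gamma$ is smooth in $x$, with $i$-th derivative $\sqrt t\int g(\theta)(z_iQ-\partial_iQ)d\gamma$. These functions have polynomial growth, so $Dg(\theta)=0$. The product rule gives the general case.

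(b) The map $q\mapsto\bar q$ is a bijection from $\mathcal P_M$ onto the polynomials in $z$ of degree less than $M$. Indeed, it only rescales the homogeneous part of highest degree.

\smallskip
The Poincar\'e inequality in (\ref{basic}) gives no control of $\bar F$. The next lemma shows that orthogonality to polynomials in $\theta$ can take the place of the condition $\bar F=0$.

Let $\sigma\in(0,1)$, $\eta=1-\sigma$, let $M\ge0$ be an integer and let $\omega_0\ge\dots\ge\omega_{M-1}>0$. Set
\[
c_0=1,\qquad c_k=1+\frac{tk}{\sigma}\,c_{k-1}.
\]
By induction, $(c_k)$ is nondecreasing. Define
\[
\|F\|_-^2=\sum_{k<M}\frac{\|F_k\|^2}{\omega_k},\qquad
\|F\|_*^2=\sum_{k<M}\frac{c_k\|F_k\|^2}{\omega_k},
\]
\[
\beta(F)=\sup\{(F,q):q\in\mathcal P_M,\ \|q\|_*\le1\}.
\]
When $F$ is vector valued, so is $q$.

\begin{lemma}\label{key}
If $DF=V$, then
\begin{align}
\sum_{k<M}\omega_k\|F_k\|^2\le\beta(F)^2+\sum_{k<M}\omega_k\Big(\frac{\|V_k\|^2}{\eta}+\frac{t(k+1)}{\sigma}\|F_{k+1}\|^2\Big).\label{keyi}
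\end{align}
If moreover $F$ is orthogonal to all polynomials in $\theta$, then
\begin{align}
\|F\|\le\|DF\|+\sqrt t\,\|\nabla_zF\|.\label{cond}
\end{align}
\end{lemma}

\begin{proof}
The numbers $b_k=\omega_k/c_k$, $k<M$, are nonincreasing. Put $b_M=0$. By (b) there is $q\in\mathcal P_M$ with $\bar q_k=b_k\bar F_k$ for $k<M$. Set
\[
g_k=F_k-q_k/b_k\quad(k<M),\qquad g_M=F_M,\qquad d_k=\|g_k\|^2-\|F_k\|^2 .
\]
Let $k<M$. Then $\bar g_k=0$. Since $Dq=0$ and $q_M=0$,
\[
\nabla_xg_k=V_k+\sqrt t\,\nabla_z\Big(\frac{b_{k+1}}{b_k}g_{k+1}+\Big(1-\frac{b_{k+1}}{b_k}\Big)F_{k+1}\Big).
\]
We apply (\ref{basic}), the inequality $|y+y'|^2\le|y|^2/\eta+|y'|^2/\sigma$ and the convexity of $\|\cdot\|^2$. This gives
\[
\|F_k\|^2+d_k\le\frac{\|V_k\|^2}{\eta}+\frac{t(k+1)}{\sigma}\Big(\|F_{k+1}\|^2+\frac{b_{k+1}}{b_k}d_{k+1}\Big).
\]
Multiply by $\omega_k$ and sum over $k<M$. For $k+1<M$, the coefficient of $d_{k+1}$ on the right is
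\[
\frac{t(k+1)}\sigma c_kb_{k+1}=(c_{k+1}-1)b_{k+1}=\omega_{k+1}-b_{k+1}.
\]
Also $\omega_0=b_0$ and $d_M=0$. Hence $\sum_{k<M}(\omega_k\|F_k\|^2+b_kd_k)$ is at most the last sum in (\ref{keyi}). Now (\ref{keyi}) follows from
\[
\sum_{k<M}b_kd_k=\|q\|_*^2-2(F,q)\ge-\beta(F)^2 .
\]
For (\ref{cond}), take $\omega_k=1$, let $M\to\infty$ and minimize over $\sigma$.
\end{proof}

\begin{lemma}\label{test}
For $w\in(\mathcal P_M)^n$ there is $q\in\mathcal P_M$ such that $H=\langle x,w\rangle-q$ satisfies $\bar H=0$ and $\|H\|_-^2\le\eta^{-1}\|w\|_*^2$.
\end{lemma}

\begin{proof}
By (b) we can choose $q$ with $\bar H=0$. We have $DH=w$ and $H_k=0$ for $k\ge M$. By (\ref{basic}) and (\ref{D}),
\[
\|H_k\|^2\le\frac{\|w_k\|^2}{\eta}+\frac{t(k+1)}{\sigma}\|H_{k+1}\|^2 .
\]
Multiply by $c_k/\omega_k$. For $k+1<M$, the coefficient of $\|H_{k+1}\|^2$ becomes $(c_{k+1}-1)/\omega_k\le(c_{k+1}-1)/\omega_{k+1}$. Summing over $k<M$ gives the claim.
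\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
There are three parts. The first one reduces both estimates to a bound on a weighted norm.

\medskip
\noindent\textbf{1) the weights and the reduction}

Given $\sigma\in(0,1)$, choose
\[
M=\lfloor\sigma^2/t\rfloor,\qquad\omega_k=\prod_{j=k+1}^M\frac{\sigma^2}{tj}\quad(k<M),\qquad\omega_k=1\quad(k\ge M),
\]
and put $\|F\|_+^2=\sum_{k\ge0}\omega_k\|F_k\|^2$. The weights are nonincreasing and satisfy
\begin{align}
t(k+1)\omega_k=\sigma^2\omega_{k+1},\qquad k<M.\label{rec}
\end{align}
By (\ref{rec}), the terms with $F_{k+1}$ in (\ref{keyi}) add up to at most $\sigma\sum_{k\le M}\omega_k\|F_k\|^2$. Therefore
\begin{align}
\eta\|F\|_+^2\le\beta(F)^2+\eta^{-1}\|DF\|_+^2+\|F\|^2 .\label{plus}
\end{align}

With $y=\sigma^2/t$, the number $e^{-y}\omega_0=e^{-y}y^M/M!$ is the largest atom of the Poisson law of mean $y$. By Chebyshev's inequality, this law gives mass at least $3/4$ to a set of at most $4\sqrt y+1$ integers. Also $e^{y/2}=\sum_k2^{-k}y^k/k!\le2\omega_0$. Thus
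\begin{align}
\omega_0\ge\frac{3e^{y}}{4(4\sqrt y+1)},\qquad\omega_0\ge\frac12e^{y/2}.\label{om}
\end{align}

Let $\Pi=\Pi(\theta)$ be the spectral projection in (\ref{large}) or in (\ref{small}). Let $\mathcal V$ be the space of bounded, measurable, compactly supported vector fields $v(\theta)$ with $\Pi v=v$. Set
\[
\alpha=\sup\{\|v\|_+:v\in\mathcal V,\ \|v\|\le1\}\le\sqrt{\omega_0}<\infty.
\]
For a unit vector $u$, take $v=I_{|\theta|\le L}\Pi u$. Since $u$ has Hermite degree zero,
\[
\|v\|^2=(v,u)=(v_0,u)\le\omega_0^{-1/2}\alpha\|v\| .
\]
Letting $L\to\infty$, we get
\begin{align}
\E\,\Pi\le\alpha^2\omega_0^{-1}\Id .\label{red}
\end{align}

To estimate $\alpha$, we attach to $h\in\mathcal V$ the function $G=\langle x-a(\theta),h(\theta)\rangle$. It satisfies $\E[G|\theta]=0$, so $\beta(G)=0$. By (a), $DG=h$. Hence (\ref{plus}) gives
\begin{align}
\|G\|_+^2\le\eta^{-2}\|h\|_+^2+\eta^{-1}\|G\|^2.\label{G}
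\end{align}
For $w$ and $H$ as in Lemma \ref{test}, conditioning on $\theta$ gives
\begin{align}
\|G\|^2=(Ah,h),\qquad (G,H)=(Ah,w).\label{GH}
\end{align}

\medskip
\noindent\textbf{2) proof of (\ref{large})}

Put $\zeta=1-r^{-1/2}$. If $\zeta\le t$, the right side of (\ref{large}) exceeds $\Id$. Otherwise take $\sigma=\zeta-t$, so that $\eta=r^{-1/2}+t$.

Let $v\in\mathcal V$ with $\|v\|\le1$, and let $h=A^{-1}v$. Then $h\in\mathcal V$ and $\|h\|\le1/r$. So $\|h\|_+\le\alpha/r$ and $\|G\|^2\le1/r\le\eta^2$. By (\ref{GH}) we have $(v,w)\le\|G\|_+\|H\|_-$, and Lemma \ref{test} yields $\beta(v)^2\le\eta^{-1}\|G\|_+^2$. Since $Dv=0$, (\ref{plus}) and (\ref{G}) show that
\[
\|v\|_+^2\le\eta^{-2}\|G\|_+^2+\eta^{-1}\le\frac{\alpha^2}{\eta^4r^2}+\frac2\eta\le\Big(1-\frac t\eta\Big)\alpha^2+\frac2\eta .
\]
In the last step we used $\eta^{-4}r^{-2}=(1-t/\eta)^4$. Taking the supremum over $v$ gives $\alpha^2\le2/t$.

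Here $\zeta^2/t-2\le y\le1/t$ and $t\le1$, so (\ref{om}) gives $\omega_0\ge\frac3{20}\sqrt t\,e^{\zeta^2/t-2}$. As $40e^2/3<100$, (\ref{large}) follows from (\ref{red}).

\medskip
\noindent\textbf{3) proof of (\ref{small})}

Take $\sigma=\delta/20$, so that $\eta^{-1}\le1.1$. Let $v\in\mathcal V$ with $\|v\|\le1$, and let $h\in\mathcal V$ solve $(A-A_0)h=v$. Then $\|h\|\le1/\delta$ and $\|G\|^2=(v,h)+(A_0h,h)\le2/\delta^2$. By (\ref{G}),
\begin{align}
\|h\|_+\le\alpha/\delta,\qquad\|G\|_+\le1.1(\alpha+\sqrt2)/\delta .\label{hG}
\end{align}

Let $w\in(\mathcal P_M)^n$ with $\|w\|_*\le1$, and let $H$ be given by Lemma \ref{test}. Put
\[
\ell=\langle x,\bar w\rangle,\qquad R=\sum_{k<M}\big(G_k-\bar G_k-\langle x,\bar h_k\rangle\big).
\]
Since $\mu$ is centered, $(G,\ell)=(R,\ell)+(A_0h,\bar w)$. So (\ref{GH}) gives
\begin{align}
(v,w)=(G,H-\ell)+(R,\ell)-(A_0h,w-\bar w).\label{three}
\end{align}

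By (\ref{rec}) and $tM\le\sigma^2$, every $F$ of degree less than $M$ in $z$ satisfies $\sqrt t\|\nabla_zF\|_-\le\sigma\|F\|_-$. We have $\nabla_xw=\sqrt t\nabla_zw$ and $\nabla_x(H-\ell)=w-\bar w+\sqrt t\nabla_zH$. Hence (\ref{basic}) and $A_0\le\Id$ yield
\[
\|w-\bar w\|_-\le\sigma,\qquad\|H-\ell\|_-\le\sigma+\sigma\eta^{-1/2}\le3\sigma,\qquad\|\ell\|_-\le1 .
\]
For $k<M$ we have $\bar R_k=0$ and $\nabla_xR_k=h_k-\bar h_k+\sqrt t\nabla_zG_{k+1}$. Using (\ref{basic}) twice, we get $\|R_k\|\le\sqrt{t(k+1)}\,(\|h_{k+1}\|+\|G_{k+1}\|)$. By (\ref{rec}),
\[
\|R\|_+\le\sigma(\|h\|_++\|G\|_+).
\]
We insert these bounds in (\ref{three}) and use (\ref{hG}) to obtain
\[
\beta(v)\le4\sigma\|G\|_++2\sigma\|h\|_+\le(\alpha+1)/3 .
\]
Then (\ref{plus}) gives $\|v\|_+\le1.1(\beta(v)+1)\le(\alpha+3)/2$, and so $\alpha\le3$. Now (\ref{small}) follows from (\ref{red}) and the second bound in (\ref{om}).
\end{proof}

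\begin{proof}[Proof of Proposition \ref{poisson}]
We use (\ref{cond}) with weights that change along the semigroup.

\medskip
\noindent\textbf{1) the semigroup on $L^2(\mu\otimes\gamma)$}

Applying $P_s^t$ in $x$ for each fixed $\theta$ defines a self-adjoint semigroup $(T_s)$ on $L^2(\mu\otimes\gamma)$, with $\E[T_sF|\theta]=\E[F|\theta]$. Its closed form $\mathcal E$ is the average over $\theta$ of the forms of $\mu_t$.

The space $C_b^\infty(\R^{2n})$ is a core of $\mathcal E$. Indeed, suppose that an element of the form domain is orthogonal, in the form norm, to all $\varphi(x)g(\theta)$ with $\varphi,g\in C_c^\infty$. Then for almost every $\theta$ it is orthogonal to a countable dense subset of $H^1(\mu_t)$, so it vanishes. Passing to the limit in (\ref{D}), we see that $DF$ exists on the whole form domain and that $\mathcal E(F,F')=(DF,DF')$.

Let $U_\rho F=\sum_k\rho^kF_k$ for $0\le\rho\le1$. By Mehler's formula, $U_\rho$ preserves $C_b^\infty(\R^{2n})$, and there
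\[
DU_\rho=U_\rho D+(1-\rho)\sqrt t\,U_\rho\nabla_z.
\]
For $\rho<1$ the operator $U_\rho\nabla_z$ is bounded, so $U_\rho$ preserves the form domain. Mehler's formula also shows that $U_\rho$ maps polynomials in $\rho^2tx+\rho\sqrt tz$ to polynomials in $\theta$.

\medskip
\noindent\textbf{2) a differential inequality}

Let $G\in L^2(\mu\otimes\gamma)$ with $\E[G|\theta]=0$. For $0\le\tau\le s$ put
\[
\xi=1-e^{-t(s-\tau)},\quad\zeta=1-e^{-t(s+\tau)},\quad\rho=\sqrt{\xi/\zeta},\quad\psi(\tau)=\|U_\rho T_\tau G\|^2 .
\]
The function $\psi$ is continuous on $[0,s]$ and continuously differentiable on $(0,s)$. Its end values are $\psi(0)=\|G\|^2$ and $\psi(s)=\|(T_sG)_0\|^2$.

Fix $\tau\in(0,s)$ and set
\[
F=T_\tau G,\qquad\hat F=U_\rho F,\qquad V=U_\rho DF+(\rho^{-1}-\rho)\sqrt t\,\nabla_z\hat F .
\]
By (\ref{D}), $\nabla_x\hat F_k=V_k+\rho\sqrt t\nabla_z\hat F_{k+1}$ and $DU_{\rho^2}F=U_\rho V$. The first identity says that $V$ is the derivative $D$ of $\hat F$ for the time $\rho^2t$. By part 1), $\hat F$ is orthogonal to the polynomials in $\rho^2tx+\rho\sqrt tz$. So (\ref{cond}), applied with $\rho^2t$ in place of $t$, gives
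\[
\sqrt{\psi(\tau)}\le y_1+y_2,\qquad\text{where }y_1=\|V\|,\quad y_2=\rho\sqrt t\,\|\nabla_z\hat F\| .
\]
Since $2\rho'/\rho=-t(\xi+\zeta-2\xi\zeta)/(\xi\zeta)$, we find
\begin{align*}
-\psi'&=2(U_\rho DF,V)-\frac{2\rho'}{\rho}\|\nabla_z\hat F\|^2\\
&\ge2y_1^2-2\,\frac{\zeta-\xi}{\xi}\,y_1y_2+\frac{\xi+\zeta-2\xi\zeta}{\xi^2}\,y_2^2\\
&=(2-\xi-\zeta)(y_1+y_2)^2+(\xi+\zeta)\Big(y_1-\frac{1-\xi}{\xi}y_2\Big)^2\\
&\ge(2-\xi-\zeta)\psi .
\end{align*}
The integral of $2-\xi-\zeta$ over $[0,s]$ is $\kappa:=(1-e^{-2st})/t$. Hence $\|(T_sG)_0\|^2\le e^{-\kappa}\|G\|^2$.

Finally let $\int fd\mu=0$ and take $G=T_sf-\E[f|\theta]$. The left side of (\ref{poi}) is $\|G\|^2$. As $f$ has Hermite degree zero,
\[
\|G\|^2=(T_sG,f)=((T_sG)_0,f)\le e^{-\kappa/2}\|G\|\,\|f\| .
\]
This proves (\ref{poi}).
\end{proof}

\begin{remark}\label{sharp}
Let $\mu$ be the standard exponential law, for which $C_P(\mu)=4$, see \cite{BGL14}. Then $\mu_t$ is the Gaussian law $N(m,1/t)$ conditioned on $[0,\infty)$, where $m=(\theta-1)/t$. Completing the square shows that $m$ has density
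\begin{align}
e^{-m-1/(2t)}\,\Phi(m\sqrt t),\label{dens}
\end{align}
with $\Phi$ the standard normal distribution function.

Fix $s,t$ and take $f=e^{x/2}I_{[L,2L]}$, so that $\Var_\mu f\le L$. Let $L\to\infty$ with $m\in[L+\sqrt L,2L-\sqrt L]$. The semigroup $P_s^t$ is that of an Ornstein--Uhlenbeck process centered at $m$ and reflected at $0$. Started at $m+y$ with $y$ fixed, this process reaches $0$ before time $s$ with probability $o(e^{-L})$. Also $e^{-m/2}f\le e^{L/2}$. Hence $e^{-m/2}P_s^tf(m+y)$ converges to the image of $e^{y/2}$ under the centered, unreflected semigroup. The variance of this image under $N(0,1/t)$ is $e^{1/(4t)}(\exp(e^{-2st}/(4t))-1)$. By Fatou's lemma and (\ref{dens}),
\[
\liminf_{L\to\infty}\frac{\E\Var_{\mu_t}(P_s^tf)}{\Var_\mu f}\ge\exp\Big(-\frac{1-e^{-2st}}{4t}\Big)-e^{-1/(4t)} .
\]
\end{remark}

\begin{remark}
Proposition \ref{poisson} also gives a bound for the sum of the large eigenvalues, with no prefactor and with $\Tr A_0$ in place of the dimension. In $L^2(\mu_t)$, the function $\langle x,u_{i;t}\rangle$ has variance $\lambda_{i;t}$ and energy $1$. By Jensen's inequality for its spectral measure, its image under $P_s^t$ has variance at least $\lambda_{i;t}e^{-2s/\lambda_{i;t}}$. The sum of these variances does not depend on the orthonormal basis. We apply (\ref{poi}) to the coordinate functions, with $e^{-2st}=1/r$. For $C_P(\mu)\le K$, $t>0$ and $r>1$ this gives
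\[
\E\sum_{i=1}^n\lambda_{i;t}I_{\lambda_{i;t}\ge rK}\le\exp\Big(-\frac1{Kt}\Big(1-\frac{1+\log r}{r}\Big)\Big)\Tr A_0 .
\]
\end{remark}

\begin{corollary}\label{mom}
If $\mu$ is log-concave and $C_P(\mu)\le K$, then (\ref{moment}) holds. If $\mu$ is isotropic and log-concave, then for every unit vector $u$ and all $t>0$, $p\ge1$, $0<\varepsilon\le1$,
\[
\sum_{i=1}^n\E\,\langle u,u_{i;t}\rangle^2I_{|\lambda_{i;t}-1|>\varepsilon}\le2e^{-c\varepsilon^2/t},\qquad\E\langle A_t^pu,u\rangle\le(Cp)^p .
\]
\end{corollary}

\begin{proof}
Let $K=1$. If $t=0$ or $t\ge1$, then $A_t\le\Id$ and there is nothing to prove. Since $\lambda^p\le1+\lambda^{11}$ for $p\le11$, we may assume $p\ge11$. Take $r=p/e$, so that $\zeta=1-r^{-1/2}\ge1/2$. By $A_t\le t^{-1}\Id$ and (\ref{large}),
\[
\E\langle A_t^pu,u\rangle\le r^p+100\,t^{-p-3/2}e^{-\zeta^2/t}\le\Big(\frac pe\Big)^p+100\Big(\frac{p+3/2}{e\zeta^2}\Big)^{p+3/2}.
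\]
As $\zeta^{-2p-3}\le e^{C\sqrt p}$, this proves (\ref{moment}).

In the isotropic case the KLS theorem allows us to take for $K\ge1$ a universal constant. The moment bound follows from (\ref{moment}). For the tail bound, use (\ref{small}) with $\delta=\varepsilon/K$, and the inequality $\min(1,18e^{-y})\le2e^{-y/5}$.
\end{proof}

\section{Appendix}

\begin{proposition}\label{ex}
For every integer $p\ge1$ there are a log-concave measure $\mu$, a number $K\ge C_P(\mu)$, a time $t\ge0$ and a unit vector $u$ such that
\[
\E\langle A_t^pu,u\rangle\ge c\,p^{-5}(Kp/e)^p .
\]
\end{proposition}

\begin{proof}
For bounded $p$, the standard Gaussian measure with $t=0$ and $K=1$ will do. So let $p$ be large, and put
\[
t=\frac1{4p},\qquad N=\Big\lfloor \frac14e^{3/(2t)}\Big\rfloor.
\]
Let $\nu$ be the law of independent standard exponential variables $x_0,\dots,x_N$. Let $\mu$ be $\nu$ conditioned on the convex cone
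\[
\mathcal C=\{tx_j\le x_0,\ j=1,\dots,N\}.
\]
Then $\mu$ is log-concave. We take for $u$ the direction of $x_0$.

\medskip
\noindent\textbf{1) the Poincar\'e constant}

The function $g=t\max_{j\ge1}x_j$ is $t$-Lipschitz. Let $\nu'$ be the probability measure on $[0,\infty)^N$ with density proportional to $e^{-g-\sum_jx_j}$. We use a standard perturbation argument, see \cite{CG22}. For bounded Lipschitz $f$, choose $b$ such that $(f-b)e^{-g/2}$ has mean zero under the product exponential measure. That measure has Poincar\'e constant $4$, so
\[
\|f-b\|_{L^2(\nu')}\le2\|\nabla f\|_{L^2(\nu')}+t\|f-b\|_{L^2(\nu')}.
\]
Thus $C_P(\nu')\le4/(1-t)^2$. The measure $\mu$ is the image of the product of the exponential law and $\nu'$ under the $(1+t)$-Lipschitz map $(y,x)\mapsto(y+g(x),x)$. Hence
\begin{align}
C_P(\mu)\le K:=4\Big(\frac{1+t}{1-t}\Big)^2,\qquad K^p\le C4^p .\label{K}
\end{align}

\medskip
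\noindent\textbf{2) an event of probability at least $c/N$}

Given $\theta$, the localization of $\nu$ is $Q=Q_0\otimes\dots\otimes Q_N$, where $Q_j$ has density proportional to $e^{(\theta_j-1)x-tx^2/2}$ on $[0,\infty)$. The localization of $\mu$ is $\mu_t=Q(\cdot\,|\,\mathcal C)$. Let $\mathbb P_\nu$ and $\mathbb P$ be the laws of $\theta$ for $\nu$ and $\mu$. By Bayes' rule,
\begin{align}
\frac{d\mathbb P}{d\mathbb P_\nu}=\frac{Q(\mathcal C)}{\nu(\mathcal C)}\ge Q(\mathcal C).\label{bayes}
\end{align}

Put $\chi(y)=Q(t\max_{j\ge2}x_j\le y)$ and $m=(\theta_1-1)/t$. Consider the event
\[
S=\{|\theta_0|\le\tfrac12\}\cap\{t^{-1}\le m\le t^{-1}+1\}\cap\{\chi(\tfrac32)\ge\tfrac12,\ \chi(\tfrac54)\le t\}.
\]
The three events on the right are independent under $\mathbb P_\nu$. The first has probability at least $1/2$. The second has probability at least $ce^{-3/(2t)}$, by (\ref{dens}). For the third, note that $\E_\nu\chi(y)=(1-e^{-y/t})^{N-1}$. So $\E_\nu(1-\chi(\frac32))\le\frac14$ and $\E_\nu\chi(\frac54)\le t/4$, and by Markov's inequality its probability is at least $1/4$. Thus $\mathbb P_\nu(S)\ge c/N$.

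Under $\mu_t$, the coordinate $x_0$ has density
\[
Q(\mathcal C)^{-1}\,\frac{dQ_0}{dy}(y)\,\chi(y)\,Q_1([0,y/t]).
\]
On $S$, each of the last three factors is at least $c$ for $y\in[\frac32,3]$. Therefore, on $S$,
\begin{align}
Q(\mathcal C)\ge c,\qquad\mu_t(x_0\le\tfrac54)\le Ct,\qquad\mu_t(x_0\in J)\ge c|J|\label{marg}
\end{align}
for every interval $J\subset[\frac32,3]$. By (\ref{bayes}), $\mathbb P(S)\ge c/N$.

\medskip
\noindent\textbf{3) the entries of $A_t$}

Under $\mu_t$ and given $x_0=y$, the coordinates $x_j$, $j\ge1$, are independent with laws $Q_j(\cdot\,|\,[0,y/t])$. Their means $\phi_j(y)$ are nondecreasing in $y$. Two nondecreasing functions of $x_0$ have nonnegative covariance, so all entries $A_{ij}$ of $A_t$ are nonnegative. By this and the symmetry in $x_1,\dots,x_N$,
\begin{align}
\E\langle A_t^pu,u\rangle\ge\sum_{j=1}^N\E A_{0j}^2A_{jj}^{p-2}=N\,\E A_{01}^2A_{11}^{p-2}.\label{paths}
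\end{align}

Assume now that $S$ occurs. Given $x_0=y\ge\frac54$, the variable $\sqrt t(x_1-m)$ is a standard Gaussian conditioned on an interval which contains $[-\frac1{5\sqrt t},\frac1{5\sqrt t}]$. Its variance is at least $1-t$, because $t$ is small. By (\ref{marg}),
\[
A_{11}\ge(1-Ct)/t .
\]

Let $b=\frac3{2t}+1$. Since $\phi_1(tb)\le b$ and $b+2\le2/t$,
\[
\phi_1(2)-\phi_1(tb)\ge\int_b^{2/t}(x-b)\,dQ_1\ge Q_1([b+1,b+2])\ge c\sqrt t\,e^{-1/(8t)} .
\]
In the last step we used $0\le x-m\le\frac1{2t}+3$ on $[b+1,b+2]$. The entry $A_{01}$ is half the mean of the nonnegative quantity $(y'-y)(\phi_1(y')-\phi_1(y))$, where $y,y'$ are independent copies of $x_0$. We keep only $y\in[\frac32,tb]$ and $y'\in[2,3]$. Then (\ref{marg}) gives
\[
A_{01}\ge c\,t^{3/2}e^{-1/(8t)} .
\]

We insert the two bounds and $\mathbb P(S)\ge c/N$ in (\ref{paths}). Recalling that $t=1/(4p)$, we obtain
\[
\E\langle A_t^pu,u\rangle\ge c\,t^{5-p}e^{-1/(4t)}\ge c\,p^{-5}(4p/e)^p .
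\]
By (\ref{K}), the proof is complete.
\end{proof}

Proposition \ref{ex} and (\ref{moment}) prove (\ref{limit}). They also settle the limiting rate in (\ref{large}). Suppose that for some fixed $r\ge1$, $\kappa>1$ and $C'$, every log-concave $\mu$ with $C_P(\mu)\le K$ satisfied $\E I_{(rK,\infty)}(A_t)\le C'e^{-\kappa/(Kt)}\Id$ for $0<t\le1/K$. The proof of Corollary \ref{mom} would then give
\[
\E A_t^p\le K^p\Big(r^p+C'\Big(\frac p{e\kappa}\Big)^p\Big)\Id ,
\]
which contradicts Proposition \ref{ex} for large $p$.

\end{document}
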